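# Exact Graph Learning with Weighted Independence Tests Needs Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact constraint-based methods for causal discovery return a graph that minimizes a weighted sum of disagreements with conditional independence tests. Much is known about computing this minimizer, but it has been open which weights make it a good estimator. We prove that, with latent confounding, no choice of weights does. There is a maximal ancestral graph on $d$ nodes, of degree ten, on which every calibrated objective of this kind needs $2^{\Omega(d)}$ observations. Calibration asks that true independencies be rewarded on average, with controlled variance, and it covers the standard weighting schemes. Without confounding, unit weights still need $2^{\Omega(d/\log d)}$ observations, but a new result on $d$-separation yields weights that need only $O(d)$. Finally, an objective that uses the lengths of shortest connecting walks recovers the Markov equivalence class in both settings from $O(\log d)$ observations, which is minimax optimal.

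## 1 Introduction

The conditional independencies of a random vector can often be summarized by a graph, and *graph learning*, or causal discovery, is the problem of estimating that graph. Directed acyclic graphs (DAGs) describe fully observed systems, and maximal ancestral graphs (MAGs) allow for hidden common causes. In both cases, independence tests identify at most the Markov equivalence class.

The PC and FCI algorithms (Spirtes et al., 2000) act on test results one at a time, so an early error can propagate. *Exact* methods consider all results together and find a graph that agrees with them best. They are expensive, and the cost is accepted in the expectation that a global optimum is more accurate. Kook and Mogensen (2026a, Section 7.1), who compute this optimum by integer programming, point out that no theory says which objective should be optimized. We study this question in terms of sample complexity.

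### 1.1 When the global optimum is the wrong graph

Write $t=(i,j,C)$ for the hypothesis that $X_i$ and $X_j$ are independent given $X_C$, and $p_t$ for its $p$-value. Let $\mathcal I(H)$ be the set of triples separated in a graph $H$. Exact methods solve

$$\min_H\ \sum_t v_t\,\bigl|\mathbb 1\{t\in\mathcal I(H)\}-f_t(p_t)\bigr| \tag{1}$$

for weights $v_t\ge0$ and transformations $f_t$. The *unit-weight objective* has $v_t=1$ on all tested triples and $f_t(p)=\mathbb 1\{p>\alpha\}$.

**Example 1.** Take $n$ observations from a Gaussian chain $1\to2\to\dots\to d$ with coefficients $1/16$, and test all triples with $|C|\le1$. About two thirds of them are connected. Almost all concern distant nodes, whose dependence is undetectable when $\log n=o(d)$. On average, the true graph therefore disagrees with a fraction of at least $\frac23(1-\alpha)-o(1)$ of the tests. For the empty graph the fraction is at most $\alpha+o(1)$. PC needs power only for nodes at distance one or two, and with a suitable level it recovers the chain from $O(\log d)$ observations.

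The example suggests several repairs. One could trust rejections more than acceptances, weight tests by their strength of evidence, or change the sizes of the conditioning sets. We show that a repair exists for DAGs and that none exists for MAGs.

### 1.2 Related work

Hyttinen et al. (2014) introduced (1) with constant weights, hard dependence constraints and Bayesian weights. Magliacane et al. (2016) and Forré and Mooij (2018) use the weights $\log p_t-\log\alpha$. Integer programs are given by Eberhardt et al. (2025) and Kook and Mogensen (2026a,b). The statistical guarantees that we know for these methods concern oracle tests or fixed $d$. Zhalama et al. (2019) analyze hard dependence constraints at the population level.

Harviainen et al. (2026) study recovery when a bounded number of tests are wrong. Faller and Janzing (2026) give a three-node example in which dependent test errors outvote the true graph, and they note that long paths carry weak dependence. Uhler et al. (2013) show that small nonzero partial correlations are common. These results leave open whether a suitable weighting can discount the unreliable tests.

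Kalisch and Bühlmann (2007) proved high-dimensional consistency of PC. Sondhi and Shojaie (2019) and Chen et al. (2021) combine decay of correlations with local separators, and our logarithmic upper bound uses their idea. Methods that minimize the number of edges (Raskutti and Uhler, 2018; Bernstein et al., 2020) are not of the form (1).

### 1.3 Our contributions

Table 1 summarizes the results. They concern well-conditioned linear Gaussian models of bounded degree in which dependence along short walks is bounded away from zero.

| Objective | DAGs | MAGs |
|---|---|---|
| Unit weights | $2^{\Omega(d/\log d)}$ | $2^{\Omega(d)}$ |
| Any calibrated weights, $\lvert C\rvert$ bounded | $2^{\Omega(d/\log d)}$ | $2^{\Omega(d)}$ |
| Best calibrated weights | $\Omega(d/\log^2 d)$ and $O(d)$ | $2^{\Omega(d)}$ |
| Length objective | $\Theta(\log d)$ | $\Theta(\log d)$ |

*Table 1: Observations needed to recover the equivalence class. Lower bounds hold along infinite sequences of $d$. The bound $\Omega(d/\log^2d)$ assumes that only sets with $|C|<n$ are used, as is necessary for partial correlation tests.*

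The main result is the lower bound for MAGs (Theorem 1). It allows arbitrary tests and a separate weight for each of them, chosen with knowledge of $n$ and $d$. It holds throughout a box of parameter values, so it does not rely on cancelling paths.

Theorems 2 and 3 determine the best rate for DAGs up to logarithmic factors. Theorem 4 shows that the exponential cost disappears when the objective may use the $m_c$-distances of Kook and Mogensen (2026a). We also give a precise form of their conjecture that these distances are better suited to weighting than path lengths.

Section 2 defines the objectives and models. Section 3 gives the lower bounds, Section 4 gives the efficient objectives, and Section 5 is a discussion. All proofs are in Appendix A.

## 2 Objectives and models

### 2.1 Preliminaries

Graphs have node set $[d]$. An acyclic directed mixed graph (ADMG) has directed and bidirected edges and no directed cycle. Its *degree* is the largest number of edges at a node. It is *ancestral* if no bidirected edge joins a node to one of its ancestors. An ancestral graph is a MAG if every nonadjacent pair is $m$-separated by some set.

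A *triple* $t=(i,j,C)$ consists of an unordered pair of distinct nodes and a set $C\subseteq[d]\setminus\{i,j\}$. Its *order* is $|C|$. There are $N=\binom d2 2^{d-2}$ triples. We write $\sigma_l(G)$ for the fraction of triples of order $l$ that lie in $\mathcal I(G)$. Two graphs are *$k$-weakly equivalent* if they separate the same triples of order at most $k$. For $k=d-2$ this is Markov equivalence.

A walk is *$m_c$-connecting given $C$* if all its colliders, and none of its noncolliders, are in $C$. The *$m_c$-distance* $\ell_G(t)$ is the length of a shortest such walk between $i$ and $j$, or $\infty$ if there is none. We have $\ell_G(t)=\infty$ exactly when $t\in\mathcal I(G)$ (Kook and Mogensen, 2026a, Corollary 1).

The data are $n$ i.i.d. observations. All Gaussian distributions are centred and nondegenerate, and logarithms are natural.

### 2.2 Additive objectives

An *additive objective* assigns to each triple a statistic $S_t$ with values in $[-\infty,\infty)$ and maximizes

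$$S(H)=\sum_{t\in\mathcal I(H)}S_t .$$

Problem (1) is the case $S_t=v_t(|f_t(p_t)|-|1-f_t(p_t)|)$. The objective has *order $k$* if $S_t=0$ whenever $|C|>k$. It *fails* if some optimal graph is not $k$-weakly equivalent to the true graph. In our lower bounds, the maximum may be taken over any class of graphs that contains all DAGs.

**Definition 1 (Calibration).** Let $\kappa\ge1$ and $\eta\ge0$. An additive objective is *$(\kappa,\eta)$-calibrated* if there are numbers $w_t\ge0$, called its weights, and statistics $S'_t$ such that under every Gaussian distribution:

1. $\mathbb E S'_t\ge w_t$ and $\mathbb E (S'_t)^2\le\kappa w_t^2$ for each true hypothesis $t$;
2. with probability at least $1-\eta$, we have $S_t=S'_t$ for all true hypotheses $t$.

For an objective of order $k$ we take $w_t=S_t'=0$ when $|C|>k$. The definition places no restriction on the ratios between weights or on the scores of false hypotheses.

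**Example 2.** The following are calibrated for all choices of $v_t\ge0$.

- *Thresholded tests.* Let $S_t=v_t$ if a test of level $\alpha<1/2$ accepts, and $S_t=-v_t$ otherwise. Then $\kappa=(1-2\alpha)^{-2}$ and $\eta=0$. The test may be nonparametric.
- *Asymmetric penalties and hard dependencies.* Let $S_t=v_t$ if the test accepts, and let $S_t$ be arbitrary otherwise. If the tests have family-wise error rate at most $\eta$, then $S_t'=v_t$ gives $\kappa=1$.
- *Logarithmic weights.* Let $S_t=v_t(\log p_t-\log\alpha)$, with exact $p$-values and $\alpha<1/e$. Then $\kappa=1+(\log(1/\alpha)-1)^{-2}$ and $\eta=0$.

### 2.3 Models and walk lengths

Fix $\Delta\ge2$ and put $\theta=1/(8\Delta)$. Let $G$ be an ADMG of degree at most $\Delta$, and give each edge $e$ a coefficient $\beta_e\in[-\theta,\theta]$. Consider

$$X_j=\sum_{i\to j}\beta_{i\to j}X_i+\xi_j .$$

The errors are jointly Gaussian with unit variances. Their covariance is $\beta_{i\leftrightarrow j}$ if $i\leftrightarrow j$, and zero otherwise. Let $\mathcal P(G)$ be the set of resulting distributions. We write $\Sigma$ for the covariance matrix and $\rho_t$ for the partial correlation.

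For a walk $\omega$, let $c(\omega)$ be its number of colliders and $\beta^\omega$ the product of its edge coefficients, both counted with multiplicity. Expansions of the following kind are known (see Zhao, 2024). We prove the version that we need.

**Lemma 1.** For $i,j\notin C$, possibly equal,

$$\operatorname{Cov}(X_i,X_j\mid X_C)=\sum_\omega(-1)^{c(\omega)}\beta^\omega, \tag{2}$$

where the sum is over the $m_c$-connecting walks from $i$ to $j$ given $C$. The eigenvalues of $\Sigma$ lie in $[6/7,8/7]$, and $|\rho_t|\le\frac43\,8^{-\ell_G(t)}$. If $\ell_G(t)<\infty$, the terms of degree $\ell_G(t)$ in (2) form a nonzero polynomial.

Thus the $m_c$-distance is exactly the order to which $\rho_t$ vanishes at $\beta=0$.

**Definition 2.** A distribution in $\mathcal P(G)$ is *$(r,\lambda)$-faithful* if $|\rho_t|\ge\lambda$ whenever $\ell_G(t)\le r$.

For DAGs and $r=2$, this is a quantitative form of the adjacency and orientation faithfulness of Ramsey et al. (2006).

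**Proposition 1.** For all $\Delta$ and $r$ there are $\lambda,K>0$ such that the following hold for every ADMG $G$ of degree at most $\Delta$.

1. $\mathcal P(G)$ contains a distribution that is both faithful and $(r,\lambda)$-faithful.
2. If the coefficients are independent and uniform on $[-\theta,\theta]$, then with probability at least $1-2^{-d}$ every $t\notin\mathcal I(G)$ has $|\rho_t|\ge2^{-Kd}$.

Table 1 refers to $(r,\lambda)$-faithful models with $\Delta$ a large constant, $r=2\Delta^2$ and $\lambda$ a small constant. Our lower bounds hold for every distribution in $\mathcal P(G)$, so by part 1 they apply to this class.

## 3 Lower bounds

### 3.1 Comparison with a cut graph

Partition the nodes into $L$, $M$ and $R$, with $L$ and $R$ nonempty. The *cut graph* $H$ consists of a complete DAG on each part and all edges from $L\cup R$ into $M$. Every path between $L$ and $R$ has a collider in $M$, and all descendants of $M$ lie in $M$. Hence $H$ separates $(i,j,C)$ exactly when the pair has one node in $L$ and one in $R$, and $C\cap M=\emptyset$.

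If $L$ and $R$ are far apart in the true graph, the data cannot refute these separations. If they also outnumber the true separations at every order, the cut graph obtains the higher score.

**Lemma 2.** Let $G$ be an ADMG of degree at most $\Delta$ in which every path between $L$ and $R$ has more than $g$ edges. Suppose that $\sigma_l(G)\le\varepsilon\sigma_l(H)$ for all $l\le k$, where $0<\varepsilon<1$. Fix a $(\kappa,\eta)$-calibrated objective of order $k$. There is a common relabelling of $G$ and $H$ after which, for every $P\in\mathcal P(G)$, with probability at least

$$\frac{(1-\sqrt\varepsilon)^2}{\kappa}-\sqrt\kappa\,\varepsilon^{1/4}-2\eta-\sqrt{nd}\;8^{-g},$$

the objective fails and

$$\sum_{t\in\mathcal I(G)}|S_t|\le\varepsilon^{1/4}S(H). \tag{3}$$

If a triple of order at most $d-2-|M|$ has positive weight, we may also require $S(H)>0$. If the weights depend only on the order, every labelling works.

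### 3.2 Maximal ancestral graphs

We need a sparse graph with a large diameter and very few separations of every order. Let $d=8m$. At each *position* $x\in[m]$, place two *spine* nodes $u_x^1,u_x^2$. For each *colour* $a\in\mathbb Z_3$, also place a *backbone* node $b_x^a$ and a *return* node $y_x^a$. The graph $G_d$ has the following edges.

- Both spine nodes at $x$ are parents of the six coloured nodes at $x$ and, for $x<m$, of both spine nodes at $x+1$.
- Each colour forms a directed path $b_1^a\to\dots\to b_m^a\to y_m^a\to\dots\to y_1^a$.
- The backbone is a bidirected path $b_1^0\leftrightarrow b_1^1\leftrightarrow b_1^2\leftrightarrow b_2^0\leftrightarrow\dots\leftrightarrow b_m^2$.
- For all $x$ and $a$ there is an edge $y_x^a\leftrightarrow b_x^{a+1}$.

A small conditioning set rarely blocks the spine. A large one almost always contains return nodes of all three colours, which opens every collider on the backbone. The return paths run back alongside the other nodes, so the diameter stays linear in $d$.

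**Lemma 3.** The graph $G_d$ is a MAG of degree at most ten. Let $M$ consist of the nodes at $\lfloor m/20\rfloor$ central positions, let $L$ and $R$ be the nodes on its two sides, and let $H$ be the cut graph. There is a sequence $\varepsilon_d\to0$ such that $\sigma_l(G_d)\le\varepsilon_d\,\sigma_l(H)$ for all $0\le l\le d-2$.

**Theorem 1 (MAGs).** Let $\Delta\ge10$ and $n\le2^{d/30}$. For every $(\kappa,\eta)$-calibrated additive objective, of any order, there is a relabelling $G$ of $G_d$ such that for every $P\in\mathcal P(G)$ the objective fails with probability at least

$$1/\kappa-2\eta-o(1).$$

On the same event, every optimal graph $\hat G$ satisfies

$$\sum_{t\in\mathcal I(\hat G)\cap\mathcal I(G)}|S_t|\le o(1)\,S(\hat G).$$

The $o(1)$ terms depend only on $d$ and $\kappa$, and vanish as $d\to\infty$ for fixed $\kappa$. If some triple of order at most $d/2$ has positive weight, then also $S(\hat G)>0$. If the weights depend only on the order, every labelling works.

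When $S(\hat G)>0$, no optimal graph is correct, and each earns almost all of its score from separations that are false. For unit weights and $\alpha=0.001$, as in the experiments of Kook and Mogensen (2026a), the failure probability is at least $0.996-o(1)$.

The exponential order is sharp for typical coefficients. By part 2 of Proposition 1 and the tail bound (5) below, $2^{O(d)}$ observations suffice to answer every test correctly.

The same example defeats nonlinear functions of the error counts. There are two kinds of disagreement: a rejected triple that is separated, and an accepted triple that is connected.

**Corollary 1.** Let $P\in\mathcal P(G_d)$ and $n\le2^{d/30}$. Test all triples of order at most $k$, with family-wise error rate at most $\eta$. With probability at least $1-2\eta-o(1)$, the cut graph has at most as many disagreements as $G_d$ of each kind and at each order. On this event, minimizing any nondecreasing function of these counts fails.

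### 3.3 Directed acyclic graphs

For DAGs we use layers of logarithmic width joined by expanders. Most pairs of nodes then remain connected even when half of the other nodes are conditioned on.

**Theorem 2 (DAGs).** For every $\varepsilon>0$ there are $\Delta$, $c>0$ and, for infinitely many $d$, a DAG $D_d$ of degree at most $\Delta$ with the following properties.

1. Let $\log(nd)\le cd/\log d$ and $P\in\mathcal P(D_d)$. Consider the unit-weight objective of any order with tests of level $\alpha$. However ties are broken, the expected fraction of tested triples on which the optimal graph differs from $D_d$ is at least $1-2\alpha-\varepsilon$. The objective fails with at least this probability.
2. Let $(k+1)\log(nd)\le cd/\log d$. For every $(\kappa,\eta)$-calibrated objective of order $k$ there is a relabelling $D$ of $D_d$ such that, for every $P\in\mathcal P(D)$, the objective fails with probability at least $1/\kappa-2\eta-\varepsilon\sqrt\kappa$.

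If $k<n$, part 2 applies to all $n$ up to a constant multiple of $d/\log^2d$.

## 4 Sample-efficient objectives

Theorems 3 and 4 are deterministic statements about test outcomes and make no distributional assumption.

### 4.1 Directed acyclic graphs

The construction of Section 3.2 has no counterpart among DAGs. A DAG that respects the short-range dependencies of the truth is worse than the truth at the highest order at which the two differ.

**Lemma 4.** Let $G$ be a DAG whose moral graph has degree at most $\mu\ge1$. Let $H$ be a DAG that separates no triple $t$ with $\ell_G(t)\le2\mu$. If $G$ and $H$ agree on all triples of order greater than $k$, then every triple of order $k$ in $\mathcal I(H)$ is in $\mathcal I(G)$.

The *lexicographic objective* tests all triples. It sets $S_t=N^{|C|}$ if $t$ is accepted and $S_t=-\infty$ if $t$ is rejected.

**Theorem 3.** Let $G$ be a DAG of degree at most $\Delta$. Suppose that all triples in $\mathcal I(G)$ are accepted and all triples with $\ell_G(t)\le2\Delta^2$ are rejected. Whatever the other tests return, the DAGs that maximize the lexicographic objective are exactly those Markov equivalent to $G$.

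### 4.2 Maximal ancestral graphs

Test all triples of order at most $k$, and define the *length objective*

$$F_r(H)=(N+1)\sum_{t\text{ accepted}}\mathbb 1\{\ell_H(t)\le r\}+\sum_{t\text{ rejected}}\mathbb 1\{\ell_H(t)>1\}. \tag{4}$$

Like (1), this is a sum with one term per test. An accepted test now counts against a graph only if the graph connects the triple by a short walk.

**Theorem 4.** Let $G$ be a MAG of degree at most $\Delta$, and let $r\ge\Delta+1$. Suppose that all tested triples with $\ell_G(t)\le r$ are rejected and that every nonadjacent pair has an accepted test. Then every minimizer of $F_r$ over all MAGs is Markov equivalent to $G$.

**Corollary 2.** Fix $\Delta$, $r\ge2\Delta^2$ and $0<\lambda\le\theta/2$. Consider $(r,\lambda)$-faithful models of degree at most $\Delta$, and reject $t$ when the sample partial correlation satisfies $|\hat\rho_t|>\lambda/2$. There are positive constants $k$, $K$ and $c$ such that, for all $\delta\in(0,1)$:

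1. The lexicographic objective recovers the Markov equivalence class of every DAG with probability at least $1-\delta$ if $n\ge K(d+\log(1/\delta))$. It is then $(1,\delta)$-calibrated.
2. The length objective of order $k$ recovers the Markov equivalence class of every MAG with probability at least $1-\delta$ if $n\ge K\log(d/\delta)$.
3. For large $d$, no estimator recovers the class of every DAG with probability at least $1/2$ if $n\le c\log d$.

**Example 3.** Kook and Mogensen (2026a, Appendix C.2) conjecture that these walk distances are preferable to lengths of $d$-connecting paths for weighting. Consider $i\to z_0\leftarrow j$ and $z_0\to z_1\to\dots\to z_q$, with $C=\{z_q\}$. There is a connecting path of length two, but $\ell_G(i,j,C)=2q+2$. By Lemma 1, detecting this dependence takes exponentially many observations in $q$. If (4) used path lengths, accepting this one test would give the true graph a value above $N$, which is worse than the value of the empty graph.

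## 5 Discussion

An exact solver certifies that its graph agrees best with the tests. We have shown that weighted agreement can identify the truth exponentially more slowly than the same tests allow.

### 5.1 Theoretical aspects

Theorem 1 concerns calibrated objectives that are linear in the separation indicators, and Corollary 1 concerns functions of the error counts. Neither covers edge penalties or degree constraints, which can exclude the dense cut graph. Such modifications do not affect part 1 of Theorem 2, where the competitor is the empty graph.

For DAGs, the efficient weights favour large conditioning sets, and Theorem 2 shows that such sets cannot be avoided. We do not know whether hard dependencies with equal rewards at all orders are also efficient on DAGs.

### 5.2 Practical aspects

The lower bounds are asymptotic and worst-case, and we have not optimized their constants. They are compatible with the good performance observed on graphs with about ten nodes. They show that faster solvers alone will not carry that performance over to all large sparse graphs.

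The objective (4) is built from length variables that the minimal-length encoding already provides. Using it also requires restricting the search to MAGs. We have not studied its computational cost.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

At most $\Delta^l$ walks of length $l$ start at a given node, so their weights $|\beta^\omega|$ sum to at most $8^{-l}$. All series below therefore converge absolutely.

Write $X=BX+\xi$. Let $G'$ be $G$ without the directed edges out of $C$, and let $B'$ be its coefficient matrix. With $Y=(I-B')^{-1}\xi$ we have $X=Y+JX_C$, where $J$ consists of the $C$-columns of $(I-B')^{-1}B$. The block $J_{CC}$ is nilpotent by acyclicity. Thus $Y_C=(I-J_{CC})X_C$ and $X_C$ determine each other, and

$$\operatorname{Cov}(X_i,X_j\mid X_C)=\operatorname{Cov}(Y_i,Y_j\mid Y_C).$$

Let $\Gamma=\operatorname{Cov}(Y)$. Expanding $(I-B')^{-1}$ over directed paths gives the trek rule: each entry of $\Gamma$ is the sum of $\beta^\omega$ over the collider-free walks in $G'$ between the two nodes. So $\Gamma_{CC}=I+E$, where $E$ collects the nontrivial walks and has absolute row sums at most $1/7$. The conditional covariance is

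$$\Gamma_{ij}-\Gamma_{iC}(I+E)^{-1}\Gamma_{Cj}=\Gamma_{ij}+\sum_{q\ge1}(-1)^q\,\Gamma_{iC}E^{q-1}\Gamma_{Cj}.$$

In $G'$, every edge at a node of $C$ has a head there. The $q$th term thus sums over concatenations of $q+1$ collider-free walks that meet at colliders in $C$ and otherwise avoid $C$. These are exactly the $m_c$-connecting walks with $q$ colliders, each counted once. This proves (2).

For $C=\emptyset$, the absolute row sums of $\Sigma-I$ are at most $1/7$, which bounds the eigenvalues. All conditional variances then lie in $[6/7,8/7]$, and

$$|\rho_t|\le\tfrac76\sum_{l\ge\ell_G(t)}8^{-l}=\tfrac43\,8^{-\ell_G(t)}.$$

Finally, $c(\omega)$ is half the number of edge ends of $\omega$ that lie in $C$. It is therefore determined by the monomial $\beta^\omega$, so equal monomials have equal signs and do not cancel. ∎

### A.2 Proof of Proposition 1

For $t\notin\mathcal I(G)$, let

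$$\varphi_t(\beta)=\det\Sigma_{(i,C),(j,C)}=\operatorname{Cov}(X_i,X_j\mid X_C)\det\Sigma_{CC}.$$

This polynomial has integer coefficients and is nonzero by Lemma 1.

**Part 1.** Assign types to the edges so that two distinct edges have different types whenever both lie on walks of length at most $r$ from a common node. A greedy assignment uses a number $T$ of types that depends only on $\Delta$ and $r$. Choose algebraically independent numbers $a_1,\dots,a_T\in(0,1)$.

There are finitely many nonzero integer polynomials in $T$ variables with degree at most $r$ and absolute coefficient sum at most $\Delta^r$. Their absolute values at $(a_1,\dots,a_T)$ have a minimum $\gamma>0$. Give each edge of type $s$ the coefficient $\tau a_s$, where $\tau=\min\{\theta,\gamma/(4\Delta^{r+1})\}$.

Let $\ell=\ell_G(t)\le r$. By Lemma 1, the terms of degree $\ell$ in (2) sum to at least $\gamma\tau^\ell$ in absolute value. The remaining terms contribute at most $2(\Delta\tau)^{\ell+1}\le\gamma\tau^\ell/2$. Hence $|\rho_t|\ge\frac7{16}\gamma\tau^r$. Put $\lambda=\gamma\tau^r/4$. A small perturbation of $\beta$ preserves $(r,\lambda)$-faithfulness and avoids the zero sets of all $\varphi_t$.

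**Part 2.** The matrix $(I-B)^{-1}$ is affine in each directed coefficient, with a slope of rank at most one. Its minors are therefore affine in that coefficient. The minors of $\operatorname{Cov}(\xi)$ have degree at most two in each bidirected coefficient. By the Cauchy–Binet formula, $\varphi_t$ has degree at most two in each variable.

Every nonzero integer polynomial $\varphi$ in $s$ variables with this property satisfies

$$\mathbb E|\varphi|^{-1/4}\le(2\theta^{-1/2})^s.$$

This is clear for $s=0$. For the induction step, factor $\varphi$, as a polynomial in $\beta_1$, into its leading coefficient and at most two factors $\beta_1-\zeta$. For every complex $\zeta$ we have $\mathbb E|\beta_1-\zeta|^{-1/2}\le2\theta^{-1/2}$. Apply the Cauchy–Schwarz inequality in $\beta_1$, and then the induction hypothesis to the leading coefficient.

Markov's inequality gives $\Pr(|\varphi_t|\le x)\le x^{1/4}(2\theta^{-1/2})^{\Delta d}$. Since $|\rho_t|\ge(7/8)^d|\varphi_t|$, a union bound over $N\le4^d$ triples proves the claim. ∎

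### A.3 Proof of Lemma 2

*The labelling.* Write $w(G)=\sum_{t\in\mathcal I(G)}w_t$. For a uniformly random permutation $\pi$ of the nodes,

$$\mathbb E_\pi w(G^\pi)=\sum_tw_t\,\sigma_{|C|}(G)\le\varepsilon\sum_tw_t\,\sigma_{|C|}(H)=\varepsilon\,\mathbb E_\pi w(H^\pi).$$

So some $\pi$ satisfies $w(G^\pi)\le\varepsilon w(H^\pi)$. If a triple of order at most $d-2-|M|$ has positive weight, the right side of the display is positive. We can then also require $w(H^\pi)>0$, since otherwise averaging would give the reverse strict inequality. If the weights depend only on the order, neither $w(G^\pi)$ nor $w(H^\pi)$ depends on $\pi$.

Relabel by $\pi$ and put $W=w(H)$.

*A nearby distribution.* Let $P\in\mathcal P(G)$ have density $p$, and let $Q$ be the Gaussian distribution with density $p(x_L)\,p(x_R)\,p(x_M\mid x_L,x_R)$. All hypotheses in $\mathcal I(H)$ are true under $Q$.

By (2), the absolute row and column sums of $\Sigma_{LR}$ are at most $8^{-g}/7$, and hence so is its operator norm. The canonical correlations $\gamma_a$ between $X_L$ and $X_R$ are therefore at most $8^{-g}/6$, and

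$$\mathrm{KL}(P\,\|\,Q)=-\tfrac12\sum_a\log(1-\gamma_a^2)\le d\,64^{-g}.$$

By Pinsker's inequality, the laws of the sample under $P$ and $Q$ are within total variation distance $\sqrt{nd}\,8^{-g}$.

*The score of $H$.* Assume first that $W>0$, and let $Z=\sum_{t\in\mathcal I(H)}S_t'$. Under $Q$, calibration and Minkowski's inequality give $\mathbb EZ\ge W$ and $\mathbb EZ^2\le\kappa W^2$. No independence between tests is needed here. By the Cauchy–Schwarz inequality,

$$W\le\mathbb EZ\le\sqrt\varepsilon\,W+\sqrt\kappa\,W\,\Pr{}_Q(Z\ge\sqrt\varepsilon\,W)^{1/2}.$$

It follows that

$$\Pr{}_P\bigl(S(H)\ge\sqrt\varepsilon\,W\bigr)\ge(1-\sqrt\varepsilon)^2/\kappa-\eta-\sqrt{nd}\,8^{-g}.$$

*The score of $G$.* All hypotheses in $\mathcal I(G)$ are true under $P$, so $\sum_{t\in\mathcal I(G)}|S_t'|$ has mean at most $\sqrt\kappa\,\varepsilon W$. By Markov's inequality,

$$\Pr{}_P\Bigl(\sum_{t\in\mathcal I(G)}|S_t|\le\varepsilon^{3/4}W\Bigr)\ge1-\sqrt\kappa\,\varepsilon^{1/4}-\eta.$$

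If $W=0$, all the statistics $S_t'$ involved vanish almost surely, and both probability bounds remain valid.

*Conclusion.* On the intersection of the two events, (3) holds and $S(H)\ge\sqrt\varepsilon\,W\ge0$. In particular $S(H)\ge S(G)$. If every optimal graph were $k$-weakly equivalent to $G$, the optimal value would be $S(G)$, and $H$ would be optimal too. But $\sigma_0(G)<\sigma_0(H)$, so $H$ is not $k$-weakly equivalent to $G$. ∎

### A.4 Proof of Lemma 3

Spine nodes have at most ten edges, backbone nodes at most seven, and return nodes at most five. There is no directed cycle. All descendants of a coloured node share its colour, and bidirected edges join different colours. So $G_d$ is ancestral.

*Maximality.* An ancestral graph is maximal if no nonadjacent nodes $i,j$ are joined by a path whose interior nodes are all colliders and ancestors of $i$ or $j$ (Richardson and Spirtes, 2002, Theorem 4.2). Suppose that $i,z_1,\dots,z_q,j$ is such a path.

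The first edge has a head at $z_1$, so $z_1$ is not an ancestor of $i$ and must be an ancestor of $j$. Likewise, $z_q$ is an ancestor of $i$ and not of $j$. Hence $q\ge2$. An edge $i\to z_1$ would make $z_q$ an ancestor of $j$, so the first edge is bidirected. By symmetry, so is the last.

The path is thus bidirected, has at least four nodes, and uses only the colours of $i$ and $j$. It alternates between two colours, which we may call $a$ and $a+1$. Some interior node of colour $a$ then has two bidirected neighbours of colour $a+1$. By construction it has at most one, a contradiction.

*Two bounds on $\sigma_l(G_d)$.* Suppose that $C$ contains a return node of each colour. Then all backbone nodes are ancestors of $C$. Every node outside the backbone has an edge with a head at a backbone node. Any $i$ and $j$ are therefore joined by a path whose interior nodes are colliders on the backbone, and this path is $m$-connecting. Hence

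$$\sigma_l(G_d)\le3\binom{7m}{l}\Big/\binom{d-2}{l}.$$

Suppose instead that $C\cup\{i,j\}$ contains at most one spine node of each position. Choose at each position a spine node $u_x\notin C$, taking $i$ or $j$ if it is a spine node there. If $i$ and $j$ have positions $x\le x'$, the path $i\leftarrow u_x\to\dots\to u_{x'}\to j$ is $m$-connecting. Here an end edge is omitted if its endpoint is on the spine. A union bound over the positions gives

$$\sigma_l(G_d)\le(l+2)^2/d.$$

*Comparison.* Let $m\ge20$. Then $|L|,|R|\ge0.45d$ and $|M|\le d/20$, so

$$\sigma_l(H)\ge\frac25\binom{d-2-|M|}{l}\Big/\binom{d-2}{l}.$$

Since $d-2-|M|\ge7.5m$, the first bound gives $\sigma_l(G_d)\le7.5\,(14/15)^l\,\sigma_l(H)$ for every $l$. For $l\le\log d$, the ratio of binomial coefficients in the last display is at least $0.9^l$, and we use the second bound. The lemma follows with

$$\varepsilon_d=\max\Bigl\{7.5\,(14/15)^{\log d},\ 2.5\,(\log d+2)^2(10/9)^{\log d}/d\Bigr\}.\qquad∎$$

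### A.5 Proofs of Theorem 1 and Corollary 1

Every edge of $G_d$ joins equal or consecutive positions. For large $d$, Lemma 2 therefore applies with $g=\lfloor d/160\rfloor$ and $\varepsilon=\varepsilon_d$. For $n\le2^{d/30}$,

$$\sqrt{nd}\,8^{-g}\le8\sqrt d\;2^{d/60-3d/160}\to0.$$

This gives the failure probability. The remaining assertions follow from Lemma 2, because $S(\hat G)\ge S(H)$ and $d/2\le d-2-|M|$.

For the corollary, apply the family-wise error bound under $P$ and under the distribution $Q$ of Section A.3. With $P$-probability at least $1-2\eta-o(1)$, no triple in $\mathcal I(G_d)\cup\mathcal I(H)$ is rejected. Then neither graph has a disagreement of the first kind. At each order, the number of disagreements of the second kind is the number of accepted triples minus the number of separations. By Lemma 3 this is no larger for $H$ than for $G_d$. Failure follows as at the end of Section A.3. ∎

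### A.6 Proof of Theorem 2

*The graph.* Fix an integer $K\ge6$ and put $\nu=40K$. For every $h$ there is a $\nu$-regular bipartite multigraph with $h$ nodes on each side whose biadjacency matrix has second singular value at most $2\sqrt\nu$ (Marcus et al., 2018). By the bound of Tanner (1984), a set of $s$ nodes on either side has at least

$$\frac{s}{4/\nu+s/h}\ge\min\{Ks,\,0.9h\}$$

neighbours. For the last inequality, distinguish whether $s/h\le36/\nu$.

Take $m$ layers of $h=\lceil40\log m\rceil$ nodes, so that $d=mh$. Join consecutive layers by this bipartite graph, merge parallel edges, and direct all edges forwards. The result $D_d$ has degree at most $\Delta=80K$. Throughout, $m$ is sufficiently large.

*Most triples are connected.* Let $q$ be the fraction of all triples for which no directed path between $i$ and $j$ avoids $C$. Fix $i$ and $j$ in layers $x$ and $x'>x+2h$, and put every other node in $C$ independently with probability $1/2$.

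Explore the directed paths from $i$ that avoid $C$, one layer at a time. Let $a_s=\min\{(K/3)^s,0.3h\}$. If at least $a_s$ nodes are reached after $s$ steps, they have at least $3a_{s+1}$ children. By Hoeffding's inequality, at least a third of these children lie outside $C$, except with probability $e^{-a_{s+1}/6}$. The probability that some step reaches fewer than $a_s$ nodes is therefore at most

$$\psi=\sum_{s\ge1}e^{-(K/3)^s/6}+me^{-h/20}.$$

The same bound holds for the backward exploration from $j$.

If both explorations succeed, the first reaches at least $0.3h$ nodes of layer $x+h$, and the second at least $0.3h$ nodes of layer $x+h+1$. The first set has at least $0.9h$ children, so an edge joins the two sets. The fraction of pairs at most $2h$ layers apart is $o(1)$, and $me^{-h/20}\le1/m$. Thus $q\le2\psi+o(1)$. By the choice of $K$, we can ensure $q\le q^*$ for any prescribed constant $q^*>0$.

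Let $q_l$ be the corresponding fraction among triples of order $l$. Enlarging $C$ can only remove paths that avoid it, so $q_l$ is nondecreasing in $l$. Moreover, $q$ is the mean of $q_l$ for $l\sim\mathrm{Bin}(d-2,1/2)$. This has two consequences:

- For every $k$, at most a fraction $q^*$ of the triples of order at most $k$ is separated.
- For $l\le(d-2)/2$, we have $\sigma_l(D_d)\le2q^*$.

Put $g=\lceil\log(nd)\rceil$. Then $\sqrt{nd}\,8^{-g}\le1/d$ and $gh\le82\log d\,\log(nd)$.

**Part 1.** The fraction of pairs at most $g$ layers apart is at most $(2g+1)h/(d-1)\le250c$. For any triple $t$ on another pair, Lemma 1 gives $|\rho_t|\le8^{-g}/6$.

Replace the conditional law of $(X_i,X_j)$ given $X_C$ by the product of its marginals. Keep the law of $X_C$ and the conditional law of the remaining variables. This gives a Gaussian distribution $Q_t$ under which $t$ is true, and $\mathrm{KL}(P\,\|\,Q_t)=-\frac12\log(1-\rho_t^2)\le64^{-g}$. By Pinsker's inequality, $t$ is rejected under $P$ with probability at most $\alpha+1/d$. The fraction $Z$ of rejected tests thus satisfies $\mathbb EZ\le\alpha+250c+1/d$.

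The empty graph disagrees with a fraction $Z$ of the tests, so an optimal graph disagrees with a fraction at most $Z$. Every tested triple that it connects is rejected or is a disagreement. It therefore connects a fraction at most $2Z$, and differs from $D_d$ on a fraction at least $1-q^*-2Z$.

Take expectations and choose $q^*$ and $c$ small. The fraction of differences is at most one and is zero when the objective succeeds, which gives the bound on the failure probability.

**Part 2.** Let $M$ consist of $g$ central layers, with $L$ and $R$ on its two sides. For $c\le1/328$ we have $|M|\le d/(4(k+1))$, $|L|,|R|\ge d/3$ and $k\le(d-2)/2$.

A random pair has one node in each of $L$ and $R$ with probability at least $2/9$. Given such a pair, a random conditioning set of size $l\le k$ meets $M$ with probability at most $l|M|/(d-2)\le1/2$. So $\sigma_l(H)\ge1/9$, and $\sigma_l(D_d)\le18q^*\sigma_l(H)$ for all $l\le k$. Lemma 2 gives the claim when $q^*$ is small enough in terms of $\varepsilon$. ∎

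### A.7 Proof of Lemma 4

For a DAG $D$ and a node set $T$, let $U_D(T)$ be the undirected graph on $T$ in which $x$ and $y$ are adjacent when they are $d$-connected given $T\setminus\{x,y\}$. By the moralization criterion (Lauritzen et al., 1990), this holds exactly when the moral graph of $D_{\operatorname{an}_D(T)}$ has a path between $x$ and $y$ with no interior node in $T$. We use two consequences.

**(F1)** If $T\subseteq T'\subseteq\operatorname{an}_D(T)$, two nodes of $T$ are adjacent in $U_D(T)$ exactly when they are joined in $U_D(T')$ by a path with all interior nodes in $T'\setminus T$. Indeed, both graphs are read from the same moral graph.

**(F2)** If $z\in T$ is not an ancestor of $T\setminus\{z\}$, its neighbours in $U_D(T)$ are pairwise adjacent. Indeed, $z$ is a sink of $D_{\operatorname{an}_D(T)}$. Its neighbours in the moral graph are its parents, which are pairwise adjacent there, so paths through $z$ can bypass it.

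By assumption, $U_G(T)=U_H(T)$ whenever $|T|>k+2$. Suppose that $t=(i,j,C)$ has order $k$ and lies in $\mathcal I(H)\setminus\mathcal I(G)$. Then $\ell_G(t)>2\mu$. Put

$$A=C\cup\{i,j\},\qquad V=\operatorname{an}_G(A),\qquad U=U_G(V).$$

The graph $U$ is the moral graph of $G_V$ and has degree at most $\mu$.

*Step 1: $i$ and $j$ have a common $G$-child in $V\setminus A$.* Suppose that they are nonadjacent in $U$. Choose a minimal set $T$ with $A\subseteq T\subseteq V$ such that they are nonadjacent in $U_G(T)$. Then $T\ne A$. By minimality and (F1), every node of $T\setminus A$ is adjacent to both $i$ and $j$ in $U_G(T)=U_H(T)$.

If $T\subseteq\operatorname{an}_H(A)$, then (F1) makes $i$ and $j$ adjacent in $U_H(A)$, contradicting $t\in\mathcal I(H)$. Otherwise, apply (F2) to the last node of $T\setminus\operatorname{an}_H(A)$ in a topological order of $H$. This makes $i$ and $j$ adjacent in $U_H(T)$, again a contradiction.

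So $i$ and $j$ are adjacent in $U$. As $\ell_G(t)>2$, they are nonadjacent in $G$ and have no common child in $C$. They therefore have a common child $z_0\in V\setminus A$.

*Step 2: an elimination order for $U$.* No $z\in V\setminus A$ lies in $\operatorname{an}_H(A)$. Otherwise, the edge between $i$ and $j$ in $U_G(A\cup\{z\})=U_H(A\cup\{z\})$ would also be in $U_H(A)$, by (F1).

Order $V$ by listing $A$ first and then $V\setminus A$ in a topological order of $H$. Call this order $\prec$, and put $T_z=\{x:x\preceq z\}$ for $z\in V\setminus A$. By (F2) in $H$, the neighbours of $z$ in $U_H(T_z)=U_G(T_z)$ are pairwise adjacent. By (F1) in $G$, removing $z$ from $T_z$ thus creates no new edge. Downward induction shows that $U_G(T_z)$ is the subgraph of $U$ induced by $T_z$.

Let $E_z$ be the set of $U$-neighbours of $z$ that precede it in $\prec$. For all $z\in V\setminus A$ we obtain:

- **(a)** $E_z$ is a clique of $U$.
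- **(b)** If a path in $U$ joins $z$ to some $y\prec z$, and all its interior nodes come after $z$ in $\prec$, then $y\in E_z$.

*Step 3: every $z\in V\setminus A$ has a $G$-child in $E_z$.* Let $x\in V$ be any $G$-child of $z$. One exists because $z\in\operatorname{an}_G(A)\setminus A$. Follow a directed path from $z$ through $x$ to $A$, and stop at the first node $y\prec z$. By (b), $y\in E_z$. So $E_z$ contains $x$ or a descendant of $x$.

Let $z'$ be the last node of $E_z$ in a topological order of $G$. By the preceding paragraph, $z'$ comes after $z$ in that order, and no child of $z$ in $V$ comes after $z'$. Thus $z'$ is not a parent of $z$, and the two have no common child in $V$. Since they are adjacent in $U$, we have $z\to z'$ in $G$.

*Step 4: a short walk.* Starting from $z_0$, repeat Step 3 until $A$ is reached. This gives a path $z_0\to z_1\to\dots\to z_q$ in $G$ with $z_{s+1}\in E_{z_s}$. Only $z_q$ lies in $A$, and $z_q\in C$ by acyclicity.

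We have $i\in E_{z_0}$. By (a) and induction, every $z_s$ is adjacent to $i$ in $U$. Hence $q+1\le\mu$. The walk

$$i\to z_0\to\dots\to z_q\leftarrow\dots\leftarrow z_0\leftarrow j$$

is $m_c$-connecting given $C$ and has length $2q+2\le2\mu$. This contradicts $\ell_G(t)>2\mu$. ∎

### A.8 Proof of Theorem 3

The moral graph of $G$ has degree at most $\Delta^2$. The score $S(G)$ is finite, and Markov equivalent DAGs have the same score.

Let $H$ be a DAG with finite score that is not equivalent to $G$. It separates no rejected triple, so Lemma 4 applies at the largest order $k$ at which the two differ. At that order, the separations of $H$ form a proper subset of those of $G$. Therefore

$$S(G)-S(H)\ge N^k-(N-1)N^{k-1}>0.\qquad∎$$

### A.9 Proof of Theorem 4

The first sum in (4) vanishes at $G$, so $F_r(G)\le N$. That sum must then vanish at every minimizer $H$.

A pair that is adjacent in $H$ thus has no accepted test, and so is adjacent in $G$. All tests on pairs adjacent in $G$ are rejected. If $H$ lacked one of these adjacencies, its second sum would exceed that of $G$. So $G$ and $H$ have the same adjacencies.

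By Spirtes and Richardson (1997), two MAGs with the same adjacencies are Markov equivalent if the following holds. Let $i,z_1,\dots,z_q,y,j$ be a path with $q\ge0$ and nonadjacent endpoints, such that in both graphs each $z_s$ is a collider on the path and a parent of $j$. Then $y$ is a collider on the path in both graphs or in neither. The case $q=0$ covers unshielded triples, and $q\ge1$ covers discriminating paths.

Such a path has length $q+2\le\Delta+1\le r$, because $z_1,\dots,z_q,y$ are all adjacent to $j$. Choose an accepted triple $t=(i,j,C)$. Then $\ell_G(t)>r$ and $\ell_H(t)>r$.

If some $z_s$ were outside $C$, the first such node would give an $m_c$-connecting walk $i,z_1,\dots,z_s\to j$ of length at most $r$. So all $z_s$ lie in $C$. The whole path is not $m_c$-connecting in either graph. Hence, in both graphs, $y$ is a collider exactly when $y\notin C$. ∎

### A.10 Proof of Corollary 2

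After regression on $X_C$, the scatter matrix of the residuals of $(X_i,X_j)$ is Wishart with $n-|C|$ degrees of freedom. Bernstein's inequality for its entries gives absolute constants $K_0,c_0>0$ such that

$$\Pr(|\hat\rho_t-\rho_t|\ge\gamma)\le K_0\,e^{-c_0(n-|C|)\gamma^2} \tag{5}$$

for $0<\gamma<1$ and $n>|C|+1$.

**Part 1.** By a union bound, all $N\le4^d$ estimates have error below $\lambda/4$ with probability at least $1-\delta$. The conditions of Theorem 3 then hold. The same bound controls the family-wise error rate under every Gaussian distribution, which gives calibration.

**Part 2.** Choose an integer $s$ with $8^{-s}\le\lambda$, and put $k=\Delta+\dots+\Delta^s$. Let $i$ and $j$ be nonadjacent, and let $C^*$ separate them. Let $C$ consist of the nodes of $C^*$ within $s$ edges of $i$, so that $|C|\le k$.

A walk from $i$ of length at most $s$ is $m_c$-connecting given $C$ exactly when it is $m_c$-connecting given $C^*$. Hence $t=(i,j,C)$ has $\ell_G(t)>s$, and Lemma 1 gives $|\rho_t|\le\lambda/6$.

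There are at most $(k+1)d^{k+2}$ tests. By (5), all estimates have error below $\lambda/4$ with probability at least $1-\delta$ when $n\ge K\log(d/\delta)$. On this event, each triple just constructed is accepted, and every tested triple with $\ell_G(t)\le r$ is rejected. Theorem 4 applies.

**Part 3.** For each of the $\binom d2$ pairs, take a DAG with a single edge on that pair and coefficient $\theta$. Its nonzero partial correlations equal $\theta/\sqrt{1+\theta^2}\ge\lambda$, and no two of these DAGs are Markov equivalent. Each distribution has Kullback–Leibler divergence $\theta^2/2$ from the standard Gaussian. By Fano's inequality, success with probability at least $1/2$ on all of them requires

$$n\theta^2/2+\log2\ge\tfrac12\log\tbinom d2 .\qquad∎$$
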